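\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetArgSty{textnormal}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vr}[1]{\mathtt{#1}}
\newcommand{\sure}{\vr{sure}}
\newcommand{\clr}{\vr{clear}}
\newcommand{\load}{\vr{load}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Find}{\textnormal{\textsc{Find}}}
\newcommand{\SmallCD}{\textnormal{\textsc{SmallCD}}}
\newcommand{\FastCD}{\textnormal{\textsc{FastCD}}}

\title{Fast Collision Detection in Population Protocols:\\
Constant Working Memory or Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

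\begin{document}
\maketitle

\begin{abstract}
In the collision detection problem, each of the $n$ agents of a population
protocol holds a read-only rank in $\{1,\dots,n\}$. The agents start in a common
state, interact in uniformly random pairs, and must decide whether two ranks
coincide. Araya and Sudo solved this problem in $O(\sqrt{n\log n})$ expected
parallel time with $\tilde O(n)$ states besides the rank. To our knowledge,
logarithmic time has been attained only with exponentially many states.

We work in the same model, where a transition may read both ranks and the rank
is not counted in the state. We give a protocol with a \emph{constant} number of
states that stabilizes in $O(\log^5 n)$ parallel time. For every fixed
$\epsilon>0$, we also give a protocol with $O(n^\epsilon)$ states that stabilizes
in $O(\log n)$ parallel time, which is optimal. Both bounds hold in expectation
and with high probability. Both protocols are correct with probability one and
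use no knowledge of $n$. They report a collision provisionally until the input
is cleared. If false alarms are forbidden even before stabilization, we obtain
$O(\log^5 n)$ parallel time, using $\tilde O(n)$ states with high probability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{population protocol}~\cite{AAD06} is run by $n$ state machines called
\emph{agents}. In every step a random pair of agents \emph{interacts}, and both
update their states by a common rule. Its costs are the number of states per
agent and the time until the outputs can no longer change. In this section, time
means \emph{parallel time}, that is, the number of steps divided by $n$.

Our subject is collision detection, which arose in the study of self-stabilizing
leader election. A standard way to elect a leader from an arbitrary configuration
is to assign the ranks $1,\dots,n$ to the agents. Cai, Izumi, and
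Wada~\cite{CIW12} did so with $n$ states. Burman, Chen, Chen, Doty, Nowak,
Severson, and Xu~\cite{BCC21} reached $O(\log n)$ time with super-exponentially
many states. The expensive part is noticing that two agents have the same name,
because two given agents need linear time to meet. Burman et al.\ therefore asked
what this task costs when the working memory is properly initialized. Araya and
Sudo~\cite{AS24} formalized the task as follows (see Section~\ref{sec:problem}).
\begin{quote}
Every agent has a fixed input rank in $\{1,\dots,n\}$. The population must
stabilize to output $1$ if some rank occurs twice, and to output $0$ otherwise.
\end{quote}
They gave the first sublinear-time solution with polynomially many states. It
treats about $\sqrt n$ ranks at a time by a birthday argument. It takes
$O(\sqrt{n\log n})$ time in expectation and $O(\sqrt n\log^{3/2}n)$ time with
high probability (w.h.p.), and uses $\tilde O(n)$ states besides the rank.

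Later work has concentrated on detectors for the harder self-stabilizing setting,
with $n$ known. Time--space trade-offs were given by Austin, Berenbrink,
Friedetzky, G\"otte, and Hintze~\cite{ABF25} and by Sudo (PODC 2026;
see~\cite{AHST26}). They were improved by Austin, Hintze, Sudo, and
Tixeuil~\cite{AHST26} and by Kanaya, Sasada, Ooshita, and Inoue~\cite{KSOI26}.
For $2\le\rho\le n$, these last two papers achieve $O((n/\rho)\log\rho)$ expected
time with $2^{O(\rho+\log n)}$ states. They thus reach logarithmic time with
exponentially many states. With polynomially many states, the bound
of~\cite{AS24} is the best we know of in the literature.

\subsection*{Our Contribution}

We improve the time of~\cite{AS24} exponentially while also reducing the number
of states. Table~\ref{tab:results} lists the results. All our protocols are
correct with probability $1$ and use no knowledge of $n$.

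\begin{table}[t]
\centering
\small
\caption{Collision detection. States exclude the rank. The last column says
whether the output is $0$ at all times when the ranks are distinct. The detectors
in the second row know $n$.}
\label{tab:results}
\begin{tabular}{lcccc}
\hline
 & Expected time & Time w.h.p. & States & No false alarm\\
\hline
\cite{AS24} & $O(\sqrt{n\log n})$ & $O(\sqrt n\log^{3/2}n)$ & $\tilde O(n)$ w.h.p. & yes\\
\cite{AHST26,KSOI26}, $\rho=n$ & $O(\log n)$ & $O(\log n)$ & $2^{O(n)}$ & yes\\
\hline
Theorem~\ref{thm:small} & $O(\log^5n)$ & $O(\log^5n)$ & $O(1)$ & no\\
Theorem~\ref{thm:onesided} & $O(\log^5n)$ & $O(\log^5n)$ & $\tilde O(n)$ w.h.p. & yes\\
Theorem~\ref{thm:fast}(a) & $O(\log n)$ & $O(\log n)$ & $O(n^\epsilon)$ & no\\
Theorem~\ref{thm:fast}(b) & \multicolumn{2}{c}{$O(\log^3n/(\log\log n)^2)$} & $\polylog n$ & no\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:small} is space-optimal up to a constant factor. Its protocol
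\emph{locates} a duplicated rank by repeatedly splitting a set of ranks at random
and keeping the more crowded half. An agent with constant memory cannot store
even a bit position. We therefore store a counter value $i$ by marking all agents
whose rank lies in an $i$-th class. The search ends by accusing some agents of
sharing a rank, and a wrong accusation is refuted when two accused agents meet.

Theorem~\ref{thm:fast}(a) is time-optimal up to a constant factor, even among
protocols that know $n$ and have unbounded memory
(Proposition~\ref{prop:lower}). An agent of rank $x$ contributes essentially
$h(x)-h(x-1)$ to a sum, where $h$ is a random hash function. The sum telescopes
when the ranks are distinct. We test it in a constant number of rounds of
averaging, without counting the agents or storing a whole rank.

The results rely on two features of the problem as defined in~\cite{AS24}: the
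ranks lie in $\{1,\dots,n\}$, and a transition may depend on the ranks of both
agents. Because of the second feature, constant-state lower bounds such as that
of~\cite{DS18} do not apply. Like the protocol of~\cite{AS24}, ours are not
self-stabilizing. We leave open whether constant space and logarithmic time can
be achieved together.

Several ingredients are borrowed. A leader that issues instructions under a
phase clock is due to Angluin, Aspnes, and Eisenstat~\cite{AAE08}. Alternating
averaging with multiplication is used in~\cite{BEF21,BKR19}. The slow backup, the
comparison of random nonces, and the use of interaction roles as coins all appear
in~\cite{AS24}. Our search uses the isolation argument of Valiant and
Vazirani~\cite{VV86}, and is related to streaming algorithms that find a
duplicate as a positive coordinate of a vector~\cite{GR09,JST11}. Checking
multisets by fingerprints is classical; see~\cite{BK95}. Rabie~\cite{Rab16}
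studied fast computation by agents that can store identifiers in writable memory.

\subsection*{Organization of This Paper}

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:tools} collects
the tools. Section~\ref{sec:small} presents the constant-state protocol and its
variant without false alarms. Section~\ref{sec:fast} presents the time-optimal
protocol and the lower bound. From here on, time is counted in steps.

\section{Preliminaries}
\label{sec:prelim}

We write $[a,b]$ for the integers from $a$ to $b$, and $\log$ for $\log_2$. The
bit length of $x\ge1$ is $\len(x)=\lfloor\log x\rfloor+1$, and
$\lambda=\len(n)$.

\subsection{Model}

We use the model of~\cite{AS24}. There is a set $V$ of $n\ge2$ agents. Each has a
state in a set $Q$ and an unchanging rank in $[1,n]$. In every step, an ordered
pair of distinct agents is drawn uniformly and independently of the past. A
deterministic transition function maps their states and ranks to their new
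states. All agents start in the same state. Since transitions read the rank, the
meaning of this state may depend on the rank.

The \emph{role} of an agent in an interaction is $0$ if it comes first in the
pair and $1$ otherwise. Given the sequence of unordered pairs, the orientations
are independent fair coins. They are our source of random bits.

A \emph{configuration} lists the states and ranks of all agents. It is
\emph{stable} if no sequence of interactions starting from it changes any output.
The \emph{stabilization time} is the number of steps until the configuration is
stable.

\subsection{With High Probability}

As in~\cite{AS24}, a property holds \emph{with high probability} if, for every
fixed $\eta$, the constants of the protocol can be chosen so that it holds with
probability $1-O(n^{-\eta})$. We fix an integer $\eta\ge1$ and put
$\gamma=\eta+2$. A probability is \emph{negligible} if it is $O(n^{-\gamma})$.
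Thus $O(n^2)$ events of negligible probability are all avoided w.h.p. The letter
$K$ denotes an integer constant that is sufficiently large in terms of $\gamma$;
in particular, $K\ge5\gamma$. Probability estimates assume that $n$ is large, but
correctness holds for all $n\ge2$.

\subsection{Collision Detection Problem}
\label{sec:problem}

A \emph{colliding pair} is an unordered pair of agents with equal ranks. An input
without such a pair is \emph{collision-free}. In that case every rank in $[1,n]$
occurs exactly once.

\begin{definition}[\cite{AS24}]
A protocol \emph{solves collision detection} if, on every input, it reaches a
stable configuration with probability $1$ and every reachable stable
configuration is correct. Correct means that all agents output $0$ if the input
is collision-free, and all output $1$ otherwise.
\end{definition}

Our time bounds hold for every input, with or without collisions.

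\subsection{Uniform Protocols}

A protocol is \emph{uniform} if one transition function, defined for all positive
integer ranks, serves every $n$. Its state is a constant number of variables.
Following~\cite{AS24}, an execution uses $2^k$ states if $k$ is the largest
number of bits ever occupied by the variables of one agent. The rank is not
counted.

\section{Tools}
\label{sec:tools}

The scheduler is memoryless, so the bounds below may be applied from any stopping
time.

\subsection{Epidemic}

Let $U\subseteq V$ and $u\in U$. Initially only $u$ is \emph{reached}, and an
agent of $U$ becomes reached when it interacts with a reached agent. A bit
\emph{spreads by epidemic} if interacting agents replace their copies by the OR
of the two.

\begin{lemma}
\label{lem:epidemic}
If $|U|\ge\sqrt n$, then all of $U$ is reached within $O(n^2\log n/|U|)$ steps,
except with negligible probability. For $U=V$, the expected number of steps is
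$O(n\log n)$.
\end{lemma}

\begin{proof}
In a population of size $m$, an epidemic finishes in $O(m\log m)$ steps, both in
expectation and with probability $1-m^{-c}$ for any fixed $c$~\cite{AAE08}. Apply
this with $c=2\gamma$ to the interactions inside $U$, which are uniform on $U$.
Each step is such an interaction with probability $\Theta(|U|^2/n^2)$, so a
Chernoff bound gives the claim.
\end{proof}

\subsection{Averaging and the Sign Test}

Two agents \emph{average} their integer loads $a,a'$ by replacing them with
$\lceil(a+a')/2\rceil$ and $\lfloor(a+a')/2\rfloor$. This preserves the sum,
never raises the maximum, and never lowers the minimum. The loads are
\emph{balanced} if any two differ by at most $2$.

\begin{lemma}[\cite{BFKK19}]
\label{lem:average}
If the loads initially differ by at most $\Delta\ge1$ and every interaction
averages, then they are balanced after $O(n\log n+n\log\Delta)$ steps with
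probability $1-n^{-\Omega(1)}$.
\end{lemma}

A constant number of repetitions makes the failure probability negligible. We
fix a \emph{window length} $W=\Theta(n\log n)$ such that, except with negligible
probability, $W$ steps suffice both for an epidemic in $V$ and for balancing
loads from $[-n,n]$. The constant $K$ is chosen after $W$.

The \emph{sign test with factor $B\ge2$} starts from loads with sum $\Sigma$ and
has stages $j=0,1,\dots$. In each stage the loads are balanced, and then a
designated agent inspects its own load. If the absolute value is at least $3$,
the test \emph{stops}. Otherwise every load is multiplied by $B$.

\begin{lemma}
\label{lem:sign}
If the test stops, then $\Sigma\ne0$, and all loads are nonzero with the sign of
$\Sigma$ and remain so under averaging. If it does not stop in stage $j$, then
all loads lie in $[-4,4]$ before the multiplication; if also $B^j>4n$, then
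$\Sigma=0$.
\end{lemma}

\begin{proof}
In stage $j$ the loads sum to $B^j\Sigma$, and each is within $2$ of the
inspected load.
\end{proof}

\subsection{Phase Clock with a Leader}

\begin{lemma}[\cite{AAE08}]
\label{lem:clock}
There is a constant-state protocol in which a unique leader generates
\emph{ticks} as follows. Except with negligible probability, the first tick
occurs within $O(n\log n)$ steps, and each of the next $n$ gaps between ticks has
at least $3W$ and at most $O(n\log n)$ steps. An interaction between two
non-leaders in their initial state changes nothing.
\end{lemma}

\subsection{Inputs with Few Collisions}

The \emph{class} of an agent of rank $x$ is $x\bmod(\gamma\len(x))$. It is a
function of the rank alone, so it takes no memory. Put
$\Lambda=\gamma(\lambda-1)$. An input is \emph{sparse} if it has at most
$n/(16\gamma\lambda)$ colliding pairs. The \emph{estimate} of an agent is the
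largest bit length $\ell$ among the ranks of its first $K$ partners. It never
exceeds $\lambda$.

\begin{lemma}
\label{lem:few}
\textup{(a)} If there are at most $n$ colliding pairs, then at most $2n^{3/4}$
agents have rank at most $\sqrt n$. Moreover, a given agent has estimate
$\ell\ge\frac12\log n$, except with negligible probability.

\textup{(b)} On a sparse input, every class in $[0,\Lambda-1]$ contains at least
$n/(8\gamma\lambda)$ agents whose ranks have bit length $\lambda-1$.
\end{lemma}

\begin{proof}
(a) Let $m_x$ be the number of agents of rank $x$. Then $\sum_xm_x^2\le3n$, so
Cauchy--Schwarz gives $\sum_{x\le\sqrt n}m_x\le(3n\sqrt n)^{1/2}\le2n^{3/4}$. The
first $K$ partners all have rank at most $\sqrt n$ with probability
$O(n^{-K/4})$.

(b) The integers of bit length $\lambda-1$ form an interval of more than $n/4$
elements of $[1,n]$. Each residue modulo $\Lambda$ occurs in it at least
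$n/(4\gamma\lambda)-1$ times. The number of unused ranks is
$\sum_x\max(m_x-1,0)\le\sum_x\binom{m_x}2\le n/(16\gamma\lambda)$.
\end{proof}

\subsection{Two Flags}
\label{sec:flags}

A \emph{two-flag protocol} has bits $\sure$ and $\clr$. Both start at $0$, are
never reset, and spread by epidemic. Two agents of equal rank set $\sure$ when
they meet; this is the backup of~\cite{AS24}. Further rules may set either flag.
An agent outputs $1$ if and only if $\sure=1$ or $\clr=0$. Setting $\clr$ by
mistake therefore costs only time, since it leaves the decision to the backup.

\begin{lemma}
\label{lem:flags}
Suppose that a two-flag protocol satisfies the following on every collision-free
input.
\begin{enumerate}
\item[\textup{(i)}] No execution sets $\sure$.
\item[\textup{(ii)}] From every reachable configuration, some agent has $\clr=1$
within $O(n^2)$ expected steps.
\end{enumerate}
Then it solves collision detection. If it stabilizes within $T\ge n$ steps
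w.h.p., then it stabilizes within $O(T)$ expected steps. On an input with
$k\ge1$ colliding pairs, it stabilizes within $O((n^2/k+n)\log n)$ steps w.h.p.
\end{lemma}

\begin{proof}
Call a reachable configuration \emph{final} if all agents have $\sure=1$, or if
the input is collision-free and all have $\clr=1$. By (i), a final configuration
is stable and correct. From any reachable configuration, a final one is reached
in $O(n^2)$ expected steps: wait for a colliding pair to meet or apply (ii), and
then wait for an epidemic. In particular, every reachable stable configuration
can reach a final one, so it is correct. The expected stabilization time is at
most $T+O(n^{-1})\cdot O(n^2)$. For the last claim, each step selects a colliding
pair with probability $k/\binom n2$, and Lemma~\ref{lem:epidemic} applies
afterwards.
\end{proof}

\section{Collision Detection with a Constant Number of States}
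\label{sec:small}

Section~\ref{sec:find} gives a constant-state procedure \Find{} that locates a
duplicated rank w.h.p., assuming a unique leader and a sparse input.
Section~\ref{sec:noassume} removes the assumptions and the error.
Section~\ref{sec:onesided} gives the variant without false alarms.

\subsection{Finding a Collision with a Leader on a Sparse Input}
\label{sec:find}

\paragraph{Rounds.}
Every agent has a constant number of constant-size registers, a round number
modulo $3$, and an instruction from a finite set. Initially all agents are in
round $0$, whose instruction does nothing. The leader also has a finite control,
and it drives the clock of Lemma~\ref{lem:clock}. At each tick it reads its own
registers, and then either halts for good or enters the next round with an
instruction of its choice. A non-leader whose partner is one round ahead
modulo~$3$ enters that round and copies the instruction. The instructions are as
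follows.
\begin{itemize}
\item \textsc{Local}$(f)$. On entering, an agent replaces its registers by a
function $f$ of its rank and registers.
\item \textsc{Any}$(\varphi)$. On entering, an agent sets a bit to the value of a
predicate $\varphi$ of its rank and registers. The bit spreads by epidemic among
the agents of this round. The leader thus learns whether some agent satisfies
$\varphi$.
\item \textsc{Balance}. Agents of this round average each of their two load
registers.
\item \textsc{Toss}. At the start of its first interaction after entering, an
agent stores its role in a register $\vr{coin}$. This also gives the leader a
random bit.
\item \textsc{Fetch}$(c,f)$. Suppose an agent with register $\vr{done}=0$ meets an
agent whose bit $c$ is set, both being in this round. The former replaces its
registers by a function $f$ of its rank, its registers, and the \emph{partner's
class}. It also sets $\vr{done}=1$. The function $f$ leaves $c$ unchanged.
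\end{itemize}
A completed round is \emph{faithful} if every agent entered it and, in addition,
the leader's answer is right (for \textsc{Any}), the loads are balanced (for
\textsc{Balance}), or every agent has tossed (for \textsc{Toss}). The subroutines
below are described for faithful executions.

\paragraph{Counters.}
A \emph{counter} is one bit $c$ per agent. It has value $i\in[0,\Lambda-1]$ when
the bit is set at exactly the agents of class $i$. The subroutine
\textsc{Read}$(c,f)$ resets $\vr{done}$ everywhere. It then repeats
\textsc{Fetch}$(c,f)$ and \textsc{Any}$(\vr{done}=0)$ until the answer is no. As
a result, every agent applies $f$ exactly once, with the value of the counter as
an argument. For instance, it can copy the $i$-th bit of its rank to a register,
although it never stores $i$.

To increment or decrement $c$, a \textsc{Read} lets each agent record whether its
own class is $i+1$ or $i-1$, respectively, and a \textsc{Local} copies this bit
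to $c$. Zeroing or copying a counter is one \textsc{Local}. Testing a counter for
zero, or two counters for equality, is one \textsc{Any}, because the classes are
disjoint and nonempty. The leader can therefore run a constant number of nested
loops.

\begin{lemma}
\label{lem:machine}
Assume a unique leader, a sparse input, and a program whose counters stay in
$[0,\Lambda-1]$ in faithful executions. W.h.p., the first $n$ rounds (or all
rounds, if there are fewer) are faithful and last $O(n\log n)$ steps each, and
every \textup{\textsc{Read}} occupies $O(\log n)$ of them.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clock}, each round has at least $3W$ and at most $O(n\log n)$
steps. Suppose that all earlier rounds were faithful. Then only two consecutive
round numbers are present, and the new one spreads as an epidemic. All agents
enter within $W$ steps. In the next $W$ steps the bit of an \textsc{Any} spreads,
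the loads of a \textsc{Balance} become balanced, and every agent interacts. Each
of these statements fails with negligible probability.

Consider the second window of a \textsc{Fetch} round. By Lemma~\ref{lem:few}(b),
in each step a given agent meets a member of the marked class with probability
$\Omega(1/(n\log n))$. So it does this during the window with probability
$\Omega(1)$, whatever the past. It is done after $O(\log n)$ such rounds, except
with negligible probability. A union bound over agents and rounds completes the
proof.
\end{proof}

\paragraph{Comparing two sets of agents.}
To compare the sizes of two disjoint sets marked in registers, give their members
loads $+1$ and $-1$, give all others load $0$, and run the sign test with factor
$2$. To recognize a tie, use a second load that starts at $1$ at the leader and
$0$ elsewhere. It is balanced and doubled along with the first. If the test does
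not stop in stage $j$ and the leader's second load is at least $7$, declare a
tie. In that case $2^j\ge5n$, so the answer is right by Lemma~\ref{lem:sign}. The
comparison ends at the latest when $2^j\ge9n$, hence within $O(\log n)$ rounds.
All loads stay in $[-8,16]$; in unfaithful executions we truncate them to this
range.

\paragraph{Blocks.}
The \emph{key} of an agent is its rank minus one. Write $y_j$ for bit $j$ of a
key $y$, with bit $0$ least significant. Let $Y$ be the largest key present, and
let $\mu$ be the bit length of the largest rank. By Lemma~\ref{lem:few}(b),
$\lambda-1\le\mu\le\lambda<\Lambda$. For each $j$ with $Y_j=1$, the $2^j$
integers that agree with $Y$ above position $j$ and have a $0$ at position $j$
form a \emph{block of dimension $j$}. The set $\{Y\}$ is one more block, of
dimension $0$. The blocks partition $[0,Y]$.

The leader obtains $\mu$ by incrementing a counter until no rank has a larger bit
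length. It enumerates the blocks as follows. Put all agents in a set
$\vr{rest}$. For $j=\mu-1,\dots,0$, test whether some agent of $\vr{rest}$ has
$y_j=1$. If so, remove from $\vr{rest}$ the agents with $y_j=0$. Before position
$j$ is treated, $\vr{rest}$ consists of the agents whose keys agree with $Y$
above $j$. Hence the test succeeds exactly when $Y_j=1$, and the removed agents
are those with keys in the corresponding block. At the end, $\vr{rest}$ consists
of the agents with key $Y$. An enumeration uses $O(\log n)$ instructions and
calls to \textsc{Read}.

\begin{algorithm}[t]
\caption{\Find, as a program of the leader. Here $y$ is the key of an agent.}
\label{alg:find}
Compute $\mu$\;
\For{each of $K\mu$ trials}{
  Every agent sets $\vr{alive}\gets1$\;
  \For{$i=\mu-1,\dots,0$}{
    Every agent computes
    $\vr{side}\gets g_i(y):=y_i\oplus r_{i,i}\oplus\bigoplus_{k<i}r_{i,k}y_k$,
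    where the $r_{i,k}$ are fresh coins of the leader\label{ln:hash}\;
    \For{each block $I$ of dimension greater than $i$}{
      Compare the two sides among the alive agents with keys in $I$\;
      Those on the smaller side (side $1$ in a tie) set $\vr{alive}\gets0$\;
    }
  }
  \textsc{Toss}\label{ln:toss}\;
  \For{each block $I$}{
    \If{both values of $\vr{coin}$ occur among the alive agents with keys in $I$}{
      These agents set $\vr{accused}\gets\vr{coin}$; the leader then halts\;
    }
  }
}
The leader sets $\clr$ and halts\;
\end{algorithm}

\paragraph{The search.}
Algorithm~\ref{alg:find} defines \Find. In Line~\ref{ln:hash} the terms are added
one at a time, each by a \textsc{Toss} and a \textsc{Read}, so the coins need not
be kept. The register $\vr{accused}\in\{\bot,0,1\}$ starts at $\bot$ and is
\emph{write-once}: in every execution, later assignments to it are ignored. An
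agent is \emph{accused} if this register is not $\bot$. The factor $K$ in the
number of trials is counted in the finite control. The program has a constant
number of counters, all with values in $[0,\mu]$. Hence \Find{} uses $O(1)$
states.

\begin{lemma}
\label{lem:halving}
Consider one trial of Algorithm~\ref{alg:find}, executed exactly with independent
fair bits $r_{i,k}$. At Line~\ref{ln:toss}, alive agents in the same block have
the same key. If the input has a collision, then with probability at least $3/16$
some block has two or more alive agents.
\end{lemma}

\begin{proof}
Fix a block $I$ of dimension $j$. Put $A_j=I$, and for $i<j$ let $A_i$ be the
part of $A_{i+1}$ on the side kept at position $i$. Flipping $y_i$ flips
$g_i(y)$, and $g_i$ ignores higher bits. By downward induction, $A_i$ contains
exactly one integer for each value of $(y_{i-1},\dots,y_0)$, and the two sides of
$A_{i+1}$ have equal size. In particular $|A_0|=1$, which proves the first claim.

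Let $m(y)$ be the number of agents with key $y$, and define the \emph{surplus}
$\sigma(A)=\sum_{y\in A}(m(y)-1)$. The surpluses of the blocks add up to
$n-Y-1\ge0$. If some block has positive surplus, it contains a duplicated key.
Otherwise all blocks have surplus zero. So, given a collision, we can fix a block
$I$ that contains a duplicated key and has $\sigma(I)\ge0$.

For this block, $\sigma(A_i)\ge\sigma(A_{i+1})/2$, with equality only in a tie.
If $\sigma(A_0)>0$, at least two agents stay alive. Otherwise every $\sigma(A_i)$
is zero and every comparison is a tie, so $A_i$ equals
\[
Z_i=\{y\in I: g_{j-1}(y)=\dots=g_i(y)=0\}.
\]
Let $D=\{y\in I:m(y)\ne1\}$ and $s=|D|\ge1$. If $|Z_i\cap D|=1$, then
$\sigma(Z_i)\ne0$. It thus suffices to find an $i$ with
$\Pr(|Z_i\cap D|=1)\ge3/16$.

Put $t=j-i$. Because of the constant terms of the functions $g_{i'}$, each
$y\in I$ lies in $Z_i$ with probability $2^{-t}$. Let $y,y'\in I$ be distinct,
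and let $k<j$ be the lowest position where they differ. If $k\ge i$, then
$g_k(y)\ne g_k(y')$, so they are not both in $Z_i$. If $k<i$, then for each
$i'\in[i,j-1]$ the coins $r_{i',k}$ and $r_{i',i'}$ make
$(g_{i'}(y),g_{i'}(y'))$ uniform. In this case both lie in $Z_i$ with probability
$4^{-t}$. With $q=s2^{-t}$ we obtain
\[
\Pr(|Z_i\cap D|=1)\ge s2^{-t}-s(s-1)4^{-t}\ge q(1-q).
\]
If $s\le2^{j-1}$, some $t\in[1,j]$ gives $1/4<q\le1/2$, and the bound is at least
$3/16$. If $s>2^{j-1}$, the single element of $Z_0$ is uniform in $I$ and lies in
$D$ with probability above $1/2$.
\end{proof}

\begin{lemma}
\label{lem:find}
Assume a unique leader and a sparse input. W.h.p., \Find{} halts within
$O(n\log^5n)$ steps, after which no agent can enter another round, and the
following hold. On a collision-free input, it sets $\clr$. Otherwise it does not
set $\clr$, all accused agents have one common rank, and both values $0$ and $1$
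of $\vr{accused}$ occur.
\end{lemma}

\begin{proof}
Each position $i$ of a trial needs $O(\log n)$ instructions, calls to
\textsc{Read}, and comparisons. By Lemma~\ref{lem:machine}, these take
$O(\log^2n)$ rounds. There are $O(\log n)$ positions and $O(\log n)$ trials. So
w.h.p.\ the program halts after $O(\log^4n)$ faithful rounds, that is, within
$O(n\log^5n)$ steps. All agents then have the same round number, which never
changes again. By Lemma~\ref{lem:halving}, an accusation in a faithful execution
concerns at least two agents, all of one rank, and uses both values. It remains
to show that an accusation occurs if there is a collision.

Let $F_a$ be the event that the first $a$ trials are completed faithfully without
an accusation. Condition on a history in $F_{a-1}$. Each toss of the leader is a
fair coin given the past. Hence the bits $r_{i,k}$ of trial $a$ are independent
and fair, if we pad them with fresh coins when the execution does not draw them
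all. With probability at least $3/16$ they are such that a faithful execution
leaves two agents alive in one block.

Fix two such agents at the start of Line~\ref{ln:toss}. If they toss in the same
interaction, their coins differ. Otherwise the later toss is fair given the
earlier one. So they toss equal values with probability at most $1/2$. It follows
that $\Pr(F_a\mid F_{a-1})\le1-3/32$. As $\mu\ge\lambda-1$, the probability of
$F_{K\mu}$ is negligible for large $K$.
\end{proof}

\subsection{Collision Detection without Assumptions}
\label{sec:noassume}

The two-flag protocol \SmallCD{} runs \Find{} with every agent of rank $1$ acting
as a leader. It has five additional rules. The first three recover from any
misbehavior of \Find.
\begin{enumerate}
\item[(R1)] An agent with $\vr{accused}=c\in\{0,1\}$ sets a bit $\vr{heard}_c$.
Both bits start at $0$ and spread by epidemic.
\item[(R2)] Two accused agents of different ranks set $\clr$ when they meet.
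\item[(R3)] A leader counts, up to $K$, its interactions with agents of rank $2$.
At the $K$-th one it sets $\clr$, unless it has
$\vr{heard}_0=\vr{heard}_1=1$.
\end{enumerate}
The other two rules detect multiple leaders. Each leader writes a random nonce
into the population, one bit per class. Every agent has a write-once register
$\vr{stamp}\in\{\bot,0,1\}$, initially $\bot$, and every leader starts with a
\emph{token} at position $-1$.
\begin{enumerate}
\item[(R4)] A token at position $i$ moves to its holder's partner if the partner
has class $i+1$. Its position becomes $i+1$. An unstamped recipient takes its own
role as its stamp. A recipient that is already stamped sets $\sure$ and discards
the token.
\item[(R5)] When two agents of the same class meet, an unstamped one copies the
stamp of the other. If their stamps are $0$ and $1$, they set $\sure$.
\end{enumerate}
A token moves at most once per interaction. A nonnegative position is the class
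of the holder, so it is not stored. An agent holds at most one token at a
nonnegative position, since such a holder is stamped. Thus all five rules use
$O(1)$ states.

\begin{lemma}
\label{lem:twins}
With exactly one leader, \textup{(R4)} and \textup{(R5)} never set $\sure$. On a
sparse input with two or more leaders, $\sure$ is set within $O(n\log^3n)$ steps
w.h.p.
\end{lemma}

\begin{proof}
A single token enters each class at most once. The class has no stamp before
that, and afterwards all its stamps are copies of one bit. This proves the first
claim.

No token is discarded before $\sure$ is set. By Lemma~\ref{lem:few}(b), a token
at a position below $\Lambda-1$ moves within $O(n\log^2n)$ steps, except with
negligible probability. So w.h.p., within $O(n\log^3n)$ steps, either $\sure$ is
set or each class in $[1,\Lambda-1]$ has been stamped by two arriving tokens.

The second arrivals in these classes occur in distinct interactions. Whether an
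interaction is such an arrival depends only on the past and the unordered pair.
Hence each second arrival repeats the stamp of the first with conditional
probability $1/2$. All of them do so with probability at most
$2^{-(\Lambda-1)}=O(n^{-\gamma})$. Otherwise some class contains agents $u$ and
$v$ with different stamps. By Lemma~\ref{lem:epidemic} for that class, w.h.p.\ a
chain of interactions inside it leads from $u$ to $v$ within $O(n\log^2n)$ more
steps. Somewhere along the chain, (R5) sets $\sure$.
\end{proof}

\begin{theorem}
\label{thm:small}
The uniform protocol \SmallCD{} solves collision detection with $O(1)$ states per
agent, excluding the rank. It stabilizes within $O(n\log^5n)$ steps, both w.h.p.\
and in expectation.
\end{theorem}

\begin{proof}
We first check the hypotheses of Lemma~\ref{lem:flags}. A collision-free input
has exactly one leader, so (i) follows from Lemma~\ref{lem:twins}. It also has an
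agent of rank $2$. From any reachable configuration, the count in (R3) is
therefore complete within $O(n^2)$ expected steps. Then either $\clr$ has been
set, or both $\vr{heard}$ bits have been set. In the latter case there are two
distinct accused agents, because $\vr{accused}$ is write-once. Their ranks
differ, so (R2) applies within $\binom n2$ further expected steps. This
proves~(ii).

It remains to prove the time bound w.h.p. For inputs that are not sparse,
Lemma~\ref{lem:flags} gives $O(n\log^2n)$ steps. For sparse inputs there are four
cases.

If there is no leader, no round is started and no rule can set $\clr$. The
initial configuration is then stable. If there are several leaders,
Lemmas~\ref{lem:twins} and~\ref{lem:epidemic} bring $\sure$ to all agents within
$O(n\log^3n)$ steps. If the input is collision-free, Lemmas~\ref{lem:find}
and~\ref{lem:epidemic} bring $\clr$ to all agents within $O(n\log^5n)$ steps.

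Finally, suppose that there is one leader and a collision. W.h.p., by some step
$T=O(n\log^5n)$, \Find{} has halted as in Lemma~\ref{lem:find} and both
$\vr{heard}$ bits have reached the leader. By Lemma~\ref{lem:few}(a), the count
in (R3) reaches $K$ by step $T$ with probability at most
$\bigl(2n^{3/4}T/\binom n2\bigr)^K$, which is negligible. So w.h.p.\ (R3) has not
set $\clr$ and can no longer do so. The set of accused agents cannot grow and has
a single rank, so (R2) never applies. Hence $\clr$ is $0$ everywhere in every
continuation, and the configuration at step $T$ is stable.
\end{proof}

\subsection{Collision Detection without False Alarms}
\label{sec:onesided}

The protocol of~\cite{AS24} never outputs $1$ on a collision-free input. The
problem does not require this, but we can ensure it within the state bound
of~\cite{AS24}. We use the leader election of~\cite{GS18,BKR19}, in the form
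stated in~\cite[Lemma~6]{AS24}. It is uniform and uses $O(\log n\log\log n)$
states w.h.p. Moreover, w.h.p.\ exactly one agent is elected after
$O(n\log^2n)$ steps, and this never changes afterwards.

\begin{theorem}
\label{thm:onesided}
There is a uniform protocol that solves collision detection and never outputs $1$
on a collision-free input. It stabilizes within $O(n\log^5n)$ steps, both w.h.p.\
and in expectation, and uses $\tilde O(n)$ states w.h.p., excluding the rank.
\end{theorem}

\begin{proof}
The output is the flag $\sure$, with its backup and epidemic. The agents run the
leader election. Each also computes its estimate $\ell$ and counts $\ell^3$
further interactions of its own. If it is elected at that moment, it permanently
becomes a leader for \Find{} and its clock. Rules (R1)--(R5) are not used.
Instead, when an agent of rank $x$ is accused with value $c$, it writes $(x,c)$
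to a register $\vr{evidence}$. An agent without evidence copies that of its
partner. Two agents holding $(x,0)$ and $(x,1)$ set $\sure$ when they meet. The
evidence takes $O(n)$ values, and all other variables together take $\polylog n$
values w.h.p.

Since $\vr{accused}$ is write-once, $(x,0)$ and $(x,1)$ can both appear only if
two agents have rank $x$. So on a collision-free input the initial configuration
is stable with output $0$. On any other input, the backup yields a correct stable
configuration within $O(n^2)$ expected steps from anywhere. As in
Lemma~\ref{lem:flags}, it now suffices to prove the bound w.h.p.\ for sparse
inputs with a collision.

By Lemma~\ref{lem:few}(a) and Chernoff bounds, w.h.p.\ every agent finishes
counting at a step of order $\Theta(n\log^3n)$. This is after the election has
settled, so exactly one leader appears. Until then the variables of \Find{} keep
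their initial values, and Lemma~\ref{lem:find} applies from that moment. When
\Find{} halts, all evidence names one rank $x$, both $(x,0)$ and $(x,1)$ are
present, and no evidence will be overwritten. W.h.p.\ a chain of interactions
leads from a holder of $(x,0)$ to a holder of $(x,1)$ within $W$ steps. Some
interaction of this chain sets $\sure$, which spreads within $W$ more steps.
\end{proof}

\section{Collision Detection in Optimal Time}
\label{sec:fast}

The two-flag protocol \FastCD{} tests for a collision without locating it. Again,
every agent of rank $1$ is a leader.

\subsection{The Protocol}

\paragraph{Parameters.}
A leader first computes its estimate $\ell$. The protocol has two versions, which
differ only in the digit length:
\[
\text{(a)}\quad b=\lceil\epsilon\ell/12\rceil\ \text{ for a fixed }0<\epsilon\le1,
\qquad\qquad
\text{(b)}\quad b=\lceil3\log(\ell+1)\rceil.
\]
Let $B=2^b$ and $L=\lceil4\gamma\ell/b\rceil$. Let $p$ be the least prime above
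$B^2$, so that $p\le2B^2$. Write $x^{(i)}=\lfloor x/B^i\rfloor\bmod B$. If
$\frac12\log n\le\ell\le\lambda$ and $n$ is large, both versions satisfy
\begin{equation}
\label{eq:param}
B^{L-1}\ge B^{L/2}\ge n^\gamma>4n,\qquad L\le\sqrt B,\qquad\max(p,4B)\le n.
\end{equation}

\paragraph{Rounds.}
We do not use the phase clock here. After computing $\ell$, a leader ticks once
every $K\ell$ interactions of its own. At a tick it enters the next round $t$ and
creates the \emph{header} $(t,\ell,r)$. The \emph{word} $r\in[0,B^2-1]$ consists
of its roles in its last $2b\le K\ell$ interactions. All agents start in round
$0$, which has a blank header and no actions. Later rounds have an \emph{entry
action} and possibly a \emph{pair action}, with parameters taken from the header.
A leader performs the entry action at its tick. When two agents meet, they
proceed as follows.
\begin{itemize}
\item If their round numbers are equal, they perform the pair action if their
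headers agree, and set $\sure$ otherwise.
\item If one is behind and is a leader, it sets $\sure$.
\item If one is behind and is not a leader, it copies the other's header. If it
was exactly one round behind, it performs the entry action. Otherwise it sets
$\clr$; we call this a \emph{skip}.
\end{itemize}

\paragraph{Actions.}
There are $L$ selection rounds followed by $L$ trials. A trial consists of $L$
hash rounds and then $L$ test rounds. Below, $x$ is the rank of the agent, the
bit $\vr{top}$ starts at $1$, and $0^0=1$.
\begin{itemize}
\item \emph{Selection round $t\in[1,L]$.} On entry, set $\vr{best}$ to
$x^{(L-t)}$ if $\vr{top}=1$, and to $-1$ otherwise. In the pair action, both
agents take the larger value of $\vr{best}$, and an agent with
$\vr{best}>x^{(L-t)}$ sets $\vr{top}\gets0$.
\item \emph{Hash round $i\in[0,L-1]$.} On entry, first set $g\gets1$ and
$g'\gets1$ if $i=0$. Then set $g\gets g\cdot r^{x^{(i)}}\bmod p$ and
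$g'\gets g'\cdot r^{(x-1)^{(i)}}\bmod p$.
\item \emph{Test round $j\in[0,L-1]$.} On entry with $j=0$, set $\load$ to the
integer $1-g'$ if $\vr{top}=1$, and to $g-g'$ otherwise. On entry with $j\ge1$,
multiply $\load$ by $B$ if $|\load|\le4$. If $|\load|>4$, set $\clr$ instead; we
call this an \emph{overflow}. The pair action averages the loads.
\end{itemize}
If a leader has $|\load|\ge3$ at the tick that ends a test round, it
\emph{objects}: it records the sign $s\in\{-1,1\}$ of its load and starts no
further round. If it ends the last round without objecting, it sets $\clr$ and
stops. Two more rules refute a wrong objection. Both are evaluated at the start
of an interaction.
\begin{enumerate}
\item[(F1)] A leader that has objected sets $\clr$ if it or its partner has
$s\cdot\load\le0$.
\item[(F2)] An agent past round $L$ with $\vr{top}=1$ sets $\clr$ if its partner
has a larger rank.
\end{enumerate}

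\subsection{Correctness and Complexity}

Let $M$ be the largest rank. For $x\in[1,M]$, let $m_x$ be the number of agents
of rank $x$, and put $m_0=m_M$. The words $r_0,\dots,r_{L-1}$ of the hash rounds
of a trial define
\[
h(y)=\Bigl(\prod_{i=0}^{L-1}r_i^{\,y^{(i)}}\Bigr)\bmod p\ \in[0,p-1],
\qquad h(0)=1.
\]
An agent of rank $x$ that performs all these rounds obtains $g=h(x)$ and
$g'=h(x-1)$. If $\vr{top}=1$ holds at exactly the agents of rank $M$, the initial
loads of the trial sum to
\begin{equation}
\label{eq:sum}
\Sigma=\sum_{x=1}^{M}m_x\bigl(h(x\bmod M)-h(x-1)\bigr)
=\sum_{y=0}^{M-1}(m_y-m_{y+1})\,h(y).
\end{equation}

\begin{lemma}
\label{lem:hash}
On a collision-free input, the sum~\eqref{eq:sum} is zero for every $\ell$ and
all words. Suppose instead that there is a collision, $m_1=1$, and
\eqref{eq:param} holds. Then the sum is zero with probability at most $B^{-1/2}$
over independent uniform words.
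\end{lemma}

\begin{proof}
Put $d_y=m_y-m_{y+1}$. In the first case all $d_y$ vanish. In the second case
$m_1=1$ and some $m_x\ge2$, so they do not all vanish. Let $G$ be their greatest
common divisor, and consider
\[
P(X_0,\dots,X_{L-1})=\sum_{y=0}^{M-1}\frac{d_y}{G}\prod_{i}X_i^{y^{(i)}}.
\]
The monomials are distinct because $M\le B^L$, and some coefficient is not
divisible by $p$. So $P$ is a nonzero polynomial over $\mathbb F_p$ of degree
below $LB$. If $\Sigma=0$, then $\Sigma/G=0$, and hence
$P(r_0,\dots,r_{L-1})=0$ in $\mathbb F_p$. Each word is uniform on $B^2$ distinct
field elements. By the Schwartz--Zippel lemma~\cite{Sch80,Zip79}, this has
probability at most $LB/B^2\le B^{-1/2}$.
\end{proof}

\begin{lemma}
\label{lem:conserve}
Consider any execution with one leader in which no skip or overflow has occurred.
Whenever all agents are in test round $j$ of a trial, their loads sum to $B^j$
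times the sum of the initial loads of that trial.
\end{lemma}

\begin{proof}
Only agents in the same round average, and every agent has entered every round so
far. Hence, for each test round, the loads with which the agents entered it have
the same sum as the loads with which they left it, or which they now hold. Each
load is multiplied by $B$ between two consecutive test rounds of a trial.
\end{proof}

\begin{lemma}
\label{lem:safe}
\FastCD{} satisfies conditions \textup{(i)} and \textup{(ii)} of
Lemma~\ref{lem:flags}.
\end{lemma}

\begin{proof}
A collision-free input has one leader. It is never behind another agent, and it
creates one header per round. This gives~(i).

For (ii), start from any reachable configuration. Since $\ell\le\lambda$, the
leader has objected or set $\clr$ after $\polylog n$ interactions of its own.
This takes $O(n^2)$ expected steps. Suppose that it has objected. After
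$O(n\log n)$ more expected steps, all agents are in its round. Assume that $\clr$
is still $0$ everywhere, so that no skip or overflow has occurred.

Some agent has $\vr{top}=1$. Indeed, among the agents that entered a selection
round with $\vr{top}=1$, one with the largest digit keeps its bit in that round.
If an agent of rank below $n$ has $\vr{top}=1$, then (F2) applies when it meets
the agent of rank $n$. Otherwise the agent of rank $M=n$ is the only one with
$\vr{top}=1$. By Lemmas~\ref{lem:hash} and~\ref{lem:conserve}, the loads then sum
to zero from now on. So at every step some agent has $s\cdot\load\le0$, and some
pair would trigger (F1). In both cases, each step sets $\clr$ with probability at
least $1/\binom n2$.
\end{proof}

\begin{theorem}
\label{thm:fast}
The uniform protocol \FastCD{} solves collision detection. The following time
bounds hold both w.h.p.\ and in expectation. The state bounds exclude the rank
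and hold in every execution.
\begin{enumerate}
\item[\textup{(a)}] For every fixed $0<\epsilon\le1$, version \textup{(a)} uses
$O(n^\epsilon)$ states and stabilizes within $O(n\log n)$ steps.
\item[\textup{(b)}] Version \textup{(b)} uses $\polylog n$ states and stabilizes
within $O(n\log^3n/(\log\log n)^2)$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:flags} and~\ref{lem:safe}. For the
states, let $\hat B$ be the value of $B$ at $\ell=\lambda$, which bounds every
value of $B$ that occurs. The word in the header, the leader's record of its
roles, $g$, $g'$, and $\load$ take $O(\hat B^2)$ values each. The register
$\vr{best}$ takes $O(\hat B)$ values, and everything else takes $\polylog n$
values. The total is $\hat B^{11}\polylog n$. We have
$\hat B=O(n^{\epsilon/12})$ in version (a) and $\hat B=O(\log^3n)$ in
version~(b).

By Lemma~\ref{lem:flags}, it suffices to prove the time bounds w.h.p.\ for inputs
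with at most $n$ colliding pairs. By Lemma~\ref{lem:few}(a), w.h.p.\ every leader
has $\ell\ge\frac12\log n$, so \eqref{eq:param} holds. A given agent takes part
in each step with probability $2/n$. For large $K$, Chernoff bounds show that
w.h.p.\ every leader first ticks within $O(n\log n)$ steps, and that its
consecutive ticks are at least $3W$ and at most $O(n\log n)$ steps apart. We show
stabilization within $O(L^2n\log n)$ steps. This suffices, as $L=O(1)$ in version
(a) and $L=O(\log n/\log\log n)$ in version~(b).

\emph{No leader.} All agents stay in round $0$ and $\clr$ cannot be set. The
initial configuration is stable.

\emph{Several leaders.} Consider the execution until $\sure$ is first set. Let
$\tau_t$ be the first step at which some leader enters round $t$. A leader spends
at least $3W$ steps in round $t$ before it enters round $t+1$, so
$\tau_{t+1}\ge\tau_t+3W$. W.h.p., chains of interactions lead from the first
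leader in round $t$ to all agents within $W$ steps of $\tau_t$. Unless $\sure$ is
set, every agent on such a chain copies that leader's header or already holds it.
Leaders never copy, so all leaders have created the same header for round $t$.
Taking $t=1$ shows that they share $\ell$, $B$, and $L$.

Thus w.h.p., either $\sure$ is set within $O(Ln\log n)$ steps, or two fixed
leaders create equal words in rounds $1,\dots,L$ without having met. Condition on
the sequence of unordered pairs. It determines their estimates and the
interactions that supply these words. If the two have not met, these interactions
are all distinct, so the words agree with probability $B^{-2L}$. This is
negligible by~\eqref{eq:param}. Once set, $\sure$ spreads within $W$ steps w.h.p.

\emph{One leader.} W.h.p., in every round all agents enter within $W$ steps, and
the pair action finishes within $W$ more steps. That is, the largest value of
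$\vr{best}$ reaches everybody, or the loads become balanced. Here we use that the
loads lie in $[-n,n]$, by~\eqref{eq:param}. Then there is no skip. Since
$M<B^L$, selection leaves $\vr{top}=1$ at exactly the agents of rank $M$, so (F2)
never applies. By Lemma~\ref{lem:conserve}, the test rounds of a trial carry out
the sign test on the sum~\eqref{eq:sum}. By Lemma~\ref{lem:sign}
and~\eqref{eq:param}, there is no overflow, and the leader objects in a trial if
and only if $\Sigma\ne0$.

On a collision-free input the leader therefore never objects. It sets $\clr$
after $L+2L^2$ rounds, and the flag spreads within $W$ steps w.h.p.

Now suppose that there is a collision. Given the unordered pairs, the words for
all trials, whether or not they get used, are independent and uniform. By
Lemma~\ref{lem:hash}, all $L$ sums vanish with probability at most
$B^{-L/2}\le n^{-\gamma}$. So w.h.p.\ the leader objects. At that moment all
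agents are in its round, and $s\cdot\load>0$ holds everywhere and is preserved by
averaging. Hence (F1) can never apply. No agent can enter another round, and (F2)
cannot apply. So $\clr$ can never be set, and the configuration is stable.
\end{proof}

A standard coupon-collector argument shows that the time in
Theorem~\ref{thm:fast}(a) cannot be improved.

\begin{proposition}
\label{prop:lower}
Let a protocol solve collision detection, possibly with knowledge of $n$ and with
any number of states. On some input, its stabilization time exceeds
$\frac14n\ln n$ steps with probability $1-o(1)$.
\end{proposition}

\begin{proof}
The initial output of an agent depends only on its rank. If it is $1$ for at
least half of the ranks, take a collision-free input. Otherwise take a
collision-free input and change one rank. In both cases $k\ge n/2-1$ agents start
with the wrong output. Let $Z$ count those that do not interact in the first
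$t=\lfloor\frac14n\ln n\rfloor$ steps. Then
$\mathbb E[Z]=k(1-2/n)^t=\Omega(\sqrt n)$. One step avoids two given agents with
probability $\frac{(n-2)(n-3)}{n(n-1)}\le(1-2/n)^2$, so
$\operatorname{Var}[Z]\le\mathbb E[Z]$. By Chebyshev's inequality, $Z>0$ with
probability $1-o(1)$. In that event the configuration at step $t$ is incorrect,
and hence not stable.
\end{proof}

\end{document}
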